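# Worst-Case Examples for Iwata's Scaling Algorithm for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata's scaling algorithm minimizes an integer-valued submodular function on $n$ elements, bounded by $M$ in absolute value, with $O(n^4\log M)$ evaluations. We show that this bound is tight. We assume that the initial ordering is fixed in advance and that the northwest corner rule follows the ordering being modified. For $M\ge n^3$, one function forces $\Omega(n^4\log M)$ evaluations, counted with repetition, however the remaining choices are made. For $n^5\le M\le 2^n$, another function and suitable choices give $\Omega(n^4\log M)$ evaluations at *distinct* sets. The strongly polynomial version can be forced to make $\Omega(n^6)$ evaluations under all choices, and $\Omega(n^6\log n)$ under suitable ones. The first lower bound also holds for the weakly polynomial algorithm of Iwata and Orlin.

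## 1 Introduction

A real function $f$ on the subsets of an $n$-element set $V$ is *submodular* when

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$

for all $X,Y\subseteq V$. We assume $f(\emptyset)=0$. We write $\gamma$ for the cost of one evaluation and, for integer-valued $f$, $M$ for an upper bound on $|f|$.

The first combinatorial polynomial algorithms for minimizing $f$ were found by Iwata–Fleischer–Fujishige (IFF) [5] and Schrijver [11]. Iwata [4] joined the scaling scheme of the former to the distance labels of the latter. His algorithm runs in $O((n^4\gamma+n^5)\log M)$ time, and its strongly polynomial version in $O((n^6\gamma+n^7)\log n)$ time. Iwata–Orlin [6] later obtained essentially the same weakly polynomial bound without flows.

Smaller bounds are now known for other methods. Orlin [10] achieves $O(n^5\gamma+n^6)$ time, and Kamiyama [7] does so with a fully combinatorial algorithm. The cutting plane methods of Lee–Sidford–Wong [8] and Ene–Nguyen [3] use $O(n^2\log nM)$ and $O(n^2\log n)$ evaluations, respectively.

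It does not follow that the scaling algorithm is slower. Its analysis multiplies several worst-case estimates, which might never be attained together. General lower bounds are too small to decide the matter. Chakrabarty–Graur–Jiang–Sidford [1] prove that deterministic algorithms need $\Omega(n\log n)$ evaluations. Chakrabarty–Lee–Sidford–Wong [2] prove that algorithms which see only greedy bases need $\Omega(n)$ of them. We know of no published example attaining the bounds of [4] or [6].

This paper gives such examples, under the two conventions stated in the abstract. An *execution* is any way of making the remaining choices. Evaluations are counted with repetition unless distinct sets are specified.

| Algorithm | Upper bound | Lower bound | Holds for |
|---|---|---|---|
| Scaling [4], $M\ge n^3$ | $O(n^4\log M)$ | $\Omega(n^4\log M)$ | every execution |
| Scaling [4], $n^5\le M\le2^n$ | $O(n^4\log M)$ | $\Omega(n^4\log M)$ distinct sets | some execution |
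| Strongly polynomial [4] | $O(n^6\log n)$ | $\Omega(n^6)$ | every execution |
| Strongly polynomial [4] | $O(n^6\log n)$ | $\Omega(n^6\log n)$ | some execution |
| Iwata–Orlin [6], $M\ge n^3$ | $O(n^4\log M)$ | $\Omega(n^4\log M)$ | every execution |

By the first row, no rule for selecting augmenting paths, orderings or convex combinations improves the bound of [4]. The worst-case time is $\Theta(n^4\gamma\log M)$ when $\gamma=\Omega(n)$, and the gap of $n^2$ in evaluations between [4] and [8] is real. By the second row, storing all computed function values does not by itself improve the bound either.

Section 2 recalls the algorithm. Section 3 constructs functions on which its behavior can be controlled, and Section 4 counts the evaluations. Section 5 treats distinct sets. Section 6 covers the Iwata–Orlin algorithm and lists open questions.

## 2 Preliminary

This section fixes notation and restates the algorithm of [4].

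For $x\in\mathbf R^V$, put $x(X)=\sum_{v\in X}x(v)$ and $x^-(v)=\min\{x(v),0\}$. The unit vector of $v$ is $\chi_v$. For a linear ordering $L$, let $L(v)$ be the prefix ending at $v$. The *greedy base* of $L$ is given by $y(v)=f(L(v))-f(L(v)\setminus\{v\})$.

The algorithm stores orderings $L_i$ with greedy bases $y_i$, and a convex combination $x=\sum_i\lambda_iy_i$ with positive weights. It begins with one ordering $L_0$ and $\delta=|x^-(V)|/n^2$. The procedure Reduce rewrites $x$ using an affinely independent subset of the stored bases.

A *phase* starts with the skew-symmetric flow $\varphi=0$ on $V\times V$ and the labeling $d=0$. Put

$$\partial\varphi(u)=\sum_v\varphi(u,v),\qquad z=x+\partial\varphi,\qquad S=\{v\mid z(v)\le-\delta\},\qquad T=\{v\mid z(v)\ge\delta\}.$$

Let $W$ be the set reachable from $S$ in the graph $G_\varphi$ of arcs $(u,v)$ with $\varphi(u,v)\le0$. The phase repeats the following steps.

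**Step A.** If $W\cap T\ne\emptyset$, send $\delta$ units along a simple path from $S$ to $T$ in $G_\varphi$, apply Reduce, and repeat Step A.

**Step B.** Otherwise we call the state *blocked*. Let $\ell$ be the least label outside $W$, and $Z$ the set of elements outside $W$ with that label. The phase ends if $W=V$ or $\ell\ge n$.

**Step C.** An ordering is *active* if its first element $v$ of $Z$ precedes an element of label $\ell-1$. Its *active interval* runs from $v$ to the last such element. If no ordering is active, increase the labels on $Z$ by one. Otherwise apply Multiple-Exchange to an active ordering. Return to Step A.

Multiple-Exchange, or simply an *exchange*, splits the active interval of $L_i$ into its part $Q$ inside $W$ and its part $R$ outside $W$. It places $Q$ before $R$, keeping both internal orders, and computes the new greedy base $y'$. The northwest corner rule gives a nonnegative matrix $\xi$ on $Q\times R$ with row sums $y'(q)-y_i(q)$ and column sums $y_i(r)-y'(r)$. The weight $\tau=\min\{\lambda_i,\delta/\max\xi\}$ passes from $L_i$ to the new ordering, and each $\varphi(q,r)$ decreases by $\tau\xi(q,r)$. An interval of $k$ elements has $k-1$ new prefixes, each of which is evaluated.

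After a phase, the algorithm stops if $\delta<1/n^2$. Otherwise it applies Reduce and halves $\delta$.

We use two conventions.

- The ordering $L_0$ is fixed before any evaluation, so an example may name the elements to suit it.
- The northwest corner rule lists $Q$ and $R$ in the order of $L_i$.

Paths, active orderings and the outputs of Reduce are unrestricted.

The algorithm keeps $|\varphi|\le\delta$. Exchanges preserve $z$, so neither $S$ nor $T$ grows during a phase. A blocked state satisfies

$$z(u)\le\delta,\qquad z(v)\ge-\delta,\qquad \varphi(u,v)>0\qquad(u\in W,\ v\notin W).\tag{1}$$

Our $S$ and $T$ are those defined in the text of the report [4], whose Step 2 prints strict inequalities. Sections 3 and 4 hold for either reading.

## 3 A ladder of blocks

This section constructs functions on which an exchange evaluates a long interval but moves at most $\delta$ between neighbors on a path. On a single path, an exchange can overshoot and reverse the order of two neighboring values. We prevent this by running seven copies of the path side by side.

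Let $m\ge6$ and $K\ge1$ be integers. The *ladder* is $\Pi=\{v_{js}\mid 1\le j\le m,\ 1\le s\le7\}$. Fixing $j$ gives a *block* $B_j$, always listed in order of $s$. Fixing $s$ gives a *rail*. The pairs $\{v_{js},v_{j+1,s}\}$ are *links*. For $X\subseteq\Pi$, define

$$g_1(X)=K|X|-mK|X\cap B_1|+m^2K\,\bigl|\{(j,s)\mid j<m,\ v_{js}\in X,\ v_{j+1,s}\notin X\}\bigr|,$$

$$g_2(X)=mK\cdot(\text{number of rails meeting }X)-K|X|.$$

Both functions are submodular and nonnegative, and vanish at $\emptyset$ and $\Pi$.

Let $V$ be the disjoint union of $\Pi$ and a set $E$, and put

$$f(X)=g(X\cap\Pi)+h(X\cap E),\qquad L_0=(E,B_m,\dots,B_1).$$

Here $g$ is $g_1$ or $g_2$, and $h$ is submodular with $h(\emptyset)=0$. We impose one condition on $h$.

**(P)** The greedy base of $L_0$ is nonpositive on $E$, and is at most $-K$ on a set $U\subseteq E$ with $|U|\ge49m$.

In particular, $n\ge56m$. For use in Section 4, we allow any initial value of $\delta$. We also allow extra arcs of $G_\varphi$ inside $E$, on which $\varphi$ may exceed $\delta$.

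An ordering has *depth* $k$ if it begins with $(E,B_k,\dots,B_1)$, with $E$ ordered as in $L_0$, and continues with the other blocks in some order. For $1\le j<k$, the *cut at $j$* replaces $(B_k,\dots,B_1)$ by

$$(B_j,\dots,B_1,B_k,\dots,B_{j+1}),$$

which gives an ordering of depth $j$. For $g_1$, this raises the greedy base by $m^2K$ on $B_j$ and lowers it equally on $B_{j+1}$. For $g_2$, it raises the base by $mK$ on $B_j$ and lowers it equally on $B_k$.

Put $W_j=E\cup B_1\cup\dots\cup B_j$. An execution is *local* if, whenever $W=W_j$ and an ordering of depth $j+1$ is active, it chooses such an ordering. We consider all executions for $g_1$ and local executions for $g_2$. We shall prove that they keep the following invariants.

**(I1)** Every stored ordering has a depth. Hence $x$ never changes on $E$, it takes a common value $x_j$ on $B_j$, and $\sum_jx_j=0$.

**(I2)** We have $x_1\le\dots\le x_m$, and the numbers $D_j=x_{j+1}+\dots+x_m$ are at most $mK$.

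**(I3)** The value $\varphi(u,v)$ is a multiple of $\delta$ unless $\{u,v\}$ is a link.

**(I4)** For $g_1$, either no exchange has yet occurred in the run, or $x_2\ge2n\delta/3$.

These hold initially, since for $1\le j<m$ we have $D_j=(m-j)K$ for $g_1$ and $D_j=jK$ for $g_2$. Note that (I1) and (I2) imply $D_j\ge0$ and $x_1\le0$.

**Lemma 3.1** *Consider a blocked state satisfying the invariants. If $Q\subseteq B_i\cap W$ and $R\subseteq B_j\setminus W$ are nonempty, then $x_j-x_i\ge(|Q|+|R|-6)\delta$.*

*Proof.* By skew-symmetry, there are $q\in Q$ with $\sum_{w\in Q}\varphi(q,w)\ge0$ and $r\in R$ with $\sum_{w\in R}\varphi(r,w)\le0$. Consider

$$\partial\varphi(q)-\partial\varphi(r)=\sum_w\bigl(\varphi(q,w)-\varphi(r,w)\bigr).$$

Replace $\varphi(q,w)$ by $\delta$ for $w\notin W$, and $\varphi(r,w)$ by $-\delta$ for $w\in W$. By (1) and (I3), this affects only links at $q$ or $r$, so the sum increases by at most $4\delta$.

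After the replacement, the terms with $w\in Q$ total at least $|Q|\delta$, and those with $w\in R$ total at least $|R|\delta$. All other terms are nonnegative. Thus $\partial\varphi(q)-\partial\varphi(r)\ge(|Q|+|R|-4)\delta$. Since $z(q)-z(r)\le2\delta$, the claim follows. ■

**Lemma 3.2** *In a blocked state satisfying the invariants, either $W=\emptyset$ or $W=W_j$ for some $j\ge1$. In the latter case $x_j\le n\delta$, and if $j<m$, then*

$$x_{j+1}-x_j\ge8\delta,\qquad x_{j+1}\ge3n\delta/4.$$

*Proof.* Lemma 3.1 with $i=j$ shows that $W$ splits no block. Applied to whole blocks, it shows that the value of a block outside $W$ exceeds that of a block inside by at least $8\delta$. By (I2), the blocks in $W$ form an initial segment.

Suppose $W\ne\emptyset$. Then $W$ contains an element of $E$ or a whole block. Hence every $v\notin W$ forms a pair other than a link with some member of $W$. This gives $\partial\varphi(V\setminus W)\le-\delta|V\setminus W|$, and so $x(V\setminus W)\ge0$ by (1). The positive entries of $x$ sum to $7\max_jD_j\le7mK$. It follows from (P) that $|U\setminus W|\le7m$, and hence $|W\cap E|\ge42m$.

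The set $R=E\setminus W$ now satisfies

$$z(R)\le\partial\varphi(R)\le(7m-42m)\delta|R|.$$

By (1), it is empty. Each $v\notin W$ therefore has $\partial\varphi(v)\le(7m-1)\delta-(n-7m)\delta$, which gives

$$x(v)\ge(n-14m)\delta\ge3n\delta/4.$$

Since $x_1\le0$, we have $B_1\subseteq W$. Finally, each $u\in W\cap\Pi$ satisfies $x(u)\le\delta+(n-1)\delta$. ■

A *transfer across $j$* raises $x_j$ and lowers $x_{j+1}$ by the same nonnegative amount, leaving the sequence nondecreasing. It lowers $D_j$ by that amount and changes no other $D_i$.

**Lemma 3.3** *The invariants hold throughout. Every exchange is a cut at some $j$, evaluates at least $7j$ sets, and makes a transfer of at most $\delta$ across $j$. Every phase ends with $W=\emptyset$ or $W=V$.*

*Proof.* We use induction on the steps, and also show that all labels are at most one while $S\ne\emptyset$. Only exchanges can threaten the invariants. If $W=\emptyset$, no ordering is active for the rest of the phase.

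Consider a blocked state with $W=W_j$ and $j<m$. The set $S$ was nonempty in all earlier states of the phase. By Lemma 3.2, the elements of $W_1$ still have label zero. If $\ell=0$, nothing is active, and the labels on $Z$ become one. We may therefore assume $\ell=1$, so that $Z=V\setminus W$. Every ordering of depth $k>j$ is then active, with interval $(B_k,\dots,B_1)$, and its exchange is the cut at $j$.

For $g_2$, we have $x_{j+1}=mK\lambda-K$, where $\lambda$ is the total weight at depth $j+1$. Lemma 3.2 gives $x_{j+1}>0$. Hence an ordering of that depth is stored, and a local execution uses one.

For $g_1$, let $t_i$ be the total weight of the orderings in which $B_i$ precedes $B_{i+1}$. Then

$$0\le D_i=(m-i)K-m^2Kt_i,\qquad\text{so}\qquad\sum_it_i<1/2.\tag{2}$$

Thus $L_0$ is stored, and it is active.

We must also exclude active orderings of depth at most $j$ for $g_1$. At the start of the phase, (I4) for the preceding phase gives either $x_2=\dots=x_m$ or $x_2\ge4n\delta/3$. In both cases, Lemma 3.2 shows that the first blocked state of this phase had $W=W_1$. The elements of label zero are therefore exactly those of $W_1$, and an active ordering must have depth greater than $j$.

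For both functions, then, the algorithm makes a cut at $j$. The greedy base rises uniformly on $B_j$ and falls equally on $B_{j+1}$. The northwest corner rule matches these blocks along the seven links, which preserves (I3). The amount moved is at most $\delta$, while the gap is at least $8\delta$, so (I2) is preserved.

For $g_1$, the first exchange of the run is a cut at $1$, and only cuts at $1$ lower $x_2$. After such a cut, $x_2\ge3n\delta/4-\delta\ge2n\delta/3$. This proves (I4). ■

## 4 Complexity

This section counts the work done on the ladder, first in the scaling algorithm and then in its strongly polynomial version.

**Lemma 4.1** *For $g_1$, every phase with $\delta\le3K/(4n)$ makes at least $(m-j)n/3$ cuts at each $j$, and at least $nm^3/3$ evaluations.*

*Proof.* By (I4) and the bound on $\delta$, the phase starts with $x_i\ge4n\delta/3$ for all $i\ge2$. It keeps $x_i\ge2n\delta/3$ for these $i$. Hence $x_1<-n\delta$ throughout, and so $B_1\subseteq S$. The phase must end with $W=V$, at which time $x_m\le n\delta$.

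Consequently $D_j$ falls by at least $(m-j)n\delta/3$. Only cuts at $j$ lower it, each by at most $\delta$. The number of evaluations is at least

$$\sum_{j=1}^{m-1}\frac{7j(m-j)n}{3}=\frac{7n(m^3-m)}{18}\ge\frac{nm^3}{3}.\qquad■$$

**Theorem 4.2** *For $n\ge336$ and $M\ge n^3$, there is an integer-valued submodular function with $|f|\le M$ on which every execution of the scaling algorithm makes $\Omega(n^3\log M)$ exchanges and $\Omega(n^4\log M)$ evaluations. It is the sum of a directed cut function and a modular function.*

*Proof.* Take $m=\lfloor n/56\rfloor$, $K=\lfloor M/n^3\rfloor$, $g=g_1$, $E=U$, and $h(X)=-K|X|$. Then (P) holds and $|f|\le n^3K$.

The initial value of $\delta$ is $(n-7)K/n^2$, so Lemma 4.1 applies to all phases after the first. Their number exceeds $\log_2((n-7)K)$. This is $\Omega(\log M)$, because $(nK)^3\ge M/2$. ■

The next lemma does not refer to $\delta$. It expresses the familiar slowness of averaging along a path; see Olshevsky–Tsitsiklis [9] for a bound of this kind for distributed algorithms. Here the transfers may have arbitrary sizes and occur in any order. Call a transfer across $j$ *central* if $m/4\le j\le3m/4$.

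**Lemma 4.3** *Let $x_1\le\dots\le x_m$ have sum zero, where $m\ge6$. A sequence of transfers that reduces $\max_jD_j$ from $\rho_0$ to at most $\rho_1>0$ contains at least $\lfloor\log_{16}(\rho_0/\rho_1)\rfloor\,m^3/4608$ central transfers.*

*Proof.* The sequence $D_0,\dots,D_m$ is concave and vanishes at both ends. A neighbor of a maximizing index therefore has at least half the maximum, so one transfer reduces the maximum by a factor of at most two. Divide the transfers into *epochs*, each ending as soon as the maximum has fallen by a factor of at least eight. There are at least $\lfloor\log_{16}(\rho_0/\rho_1)\rfloor$ complete epochs.

Consider one that starts with maximum $\rho$. Each of the at least $m/3$ central indices has $D_j\ge\rho/4$ at the start and $D_j\le\rho/8$ at the end. The amounts $\alpha$ of the central transfers thus satisfy $\sum\alpha\ge m\rho/24$.

Put $\theta=4\rho/m$. Throughout the epoch, a central index satisfies

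$$-\theta\le-D_j/j\le x_j\le x_{j+1}\le D_j/(m-j)\le\theta.$$

Define $\psi(s)=s^2$ for $|s|\le\theta$, and $\psi(s)=2\theta|s|-\theta^2$ otherwise. At the start of the epoch,

$$\sum_i\psi(x_i)\le2\theta\sum_i|x_i|=16\rho^2/m.$$

By convexity, no transfer increases this sum. A central transfer decreases it by $2\alpha(x_{j+1}-x_j-\alpha)\ge2\alpha^2$. Hence $\sum\alpha^2\le8\rho^2/m$. By the Cauchy–Schwarz inequality, the epoch has at least $(\sum\alpha)^2/\sum\alpha^2\ge m^3/4608$ central transfers. ■

The strongly polynomial version in [4] uses the outer loop of IFF. We recall the part we need, following Section 4 of the arXiv version of [5].

The loop maintains an acyclic graph $(V,F)$, initially without arcs. Let $\Gamma(u)$ be the set reachable from $u$. An iteration selects an element $u$ maximizing $f(\Gamma(u))-f(\Gamma(u)\setminus\{u\})$, with maximum $\eta$. Suppose that $f(V)\le0$ and $f(\Gamma(u))\ge\eta/2>0$. The iteration then runs scaling phases on

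$$f_u(X)=f(X\cup\Gamma(u))-f(\Gamma(u)),$$

whose ground set has $n'=n-|\Gamma(u)|$ elements. The run starts at $\delta=\eta$ and has $O(\log n)$ phases, the last with $\delta\le\eta/n'^3$. It yields an element $w$ contained in every minimizer of $f_u$. The arc $(u,w)$ is added unless it creates a cycle.

In this setting, our first convention means that a run starts from the restriction of $L_0$ whenever that ordering puts the head of each arc of $F$ before its tail. The arcs of $F$ may be added to $G_\varphi$, as in [4].

**Theorem 4.4** *For all sufficiently large $n$, the following hold for the strongly polynomial version.*

1. *On some submodular function, every execution makes $\Omega(n^6)$ evaluations.*
2. *On some submodular function, every local execution makes $\Omega(n^6\log n)$ evaluations.*

*Proof.* Let $m=\lfloor n/106\rfloor\ge6$, so that $n<124m$, and let $K=1$. Partition $E$ into $A$ and $U$ with $|A|=m$ and $|U|\ge98m$. Take $L_0=(U,A,B_m,\dots,B_1)$ and

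$$h(X)=-|X\cap U|+H\,|X\cap A|\,[U\not\subseteq X],$$

where brackets denote an indicator. For each $a\in A$, the function $[a\in X,\ U\not\subseteq X]$ is the cut function of a directed hyperedge. Hence $h$ is submodular. For part 1, use $g_1$ and $H=100m^2$. For part 2, use $g_2$ and $H=500m$.

We claim that each iteration adds an arc of $A\times U$ until all such arcs are present. Suppose that $F$ is a proper subset of $A\times U$. The quantity maximized by the outer loop equals $H$ at each $a\in A$ with $U\not\subseteq\Gamma(a)$, and is smaller elsewhere. Such an $a$ is therefore selected. Moreover, $f(V)<0$ and $f(\Gamma(a))\ge H-n\ge H/2$.

Put $U'=U\setminus\Gamma(a)$. The function $f_a$ is the sum of $g$ and

$$h'(X)=-|X\cap U'|+H(1+|X\cap A|)[U'\not\subseteq X]-H.$$

The set $U'$ minimizes $f_a$, so the returned element lies in $U'$. This proves the claim.

At least $49m^2$ of these iterations have $|U'|\ge49m$. In each of them, the initial greedy base is at most $-1$ on $U'$ and is zero on $A\setminus\{a\}$. Thus (P) holds, and Section 3 applies with $n'\ge56m$ in place of $n$.

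For part 1, the last phase has $\delta\le100m^2/n'^3\le3/(4n')$. By Lemma 4.1, it makes $\Omega(n^4)$ evaluations.

For part 2, the last phase ends with $W=\emptyset$ or $W=V$. By (1), either $x_1\ge-n'\delta$ or $x_m\le n'\delta$. In both cases,

$$\max_jD_j\le mn'\delta\le500m^2/n'^2<1.$$

Initially this maximum is $m-1$. Lemma 4.3 gives $\Omega(m^3\log m)$ central transfers, and each costs at least $7m/4$ evaluations.

Multiplying by $49m^2$ proves both parts. ■

## 5 Distinct evaluations

On the ladder, the algorithm evaluates the same sets many times. This section gives an execution in which a constant fraction of the bound is spent on different sets. Each such set will record four parameters, together with the phase in which it was evaluated.

Let $n=20r$, and in this section put $m=19r$. The ground set consists of $v_1,\dots,v_m$ and *markers* $w_1,\dots,w_r$. Write $P_k=\{v_1,\dots,v_k\}$. We call $v_1,\dots,v_r$ the *leaves* and $v_{r+1}$ the *hub*. Form a directed tree with the arcs

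$$(v_i,v_{r+1})\quad(i\le r),\qquad(v_k,v_{k+1})\quad(r<k<m).$$

Choose an integer $p$ with $1\le p\le r$, and put $\Delta=2^p$ and $C=2n^3\Delta$. Define a vector $b$ by

$$b(P_k)=-4k(n-k)\Delta\quad(k<m),\qquad b(P_m)=0,\qquad b(w_i)=2^{\min\{i,p\}}.$$

The entries $b(v_k)$ increase with $k$. Let

$$f(X)=b(X)+C\cdot(\text{number of tree arcs leaving }X),$$

$$L_0=(v_m,\dots,v_{r+1},\ w_1,\dots,w_r,\ v_1,\dots,v_r).$$

The head of every arc precedes its tail in $L_0$, so the initial base is $b$. Since $b^-(V)=-n^2\Delta$, the first phase has $\delta=\Delta$.

For $1\le k<m$, let $\sigma_k$ be the sum of $\chi_u-\chi_v$ over the arcs $(u,v)$ leaving $P_k$. These vectors are linearly independent. An *exchange at $k$* is an exchange with the following three properties:

- it occurs when $W\cap P_m=P_k$;
- it adds $C\sigma_k$ to the greedy base;
- it moves weight $\delta/C$.

Its matrix $\xi$ is unique. It adds $\delta\sigma_k$ to $x$ and lowers $\varphi$ by $\delta$ on the arcs leaving $P_k$. We call it a *leaf exchange* if $k\le r$. Let $L^{(k)}$ be the ordering produced by the first exchange at $k$.

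We now specify the execution. Augmenting paths are arbitrary. Reduce keeps $L_0$ and those $L^{(k)}$ that have been produced. Exchanges use $L_0$, with one exception, which applies in each phase after the first once a leaf exchange has occurred in that phase. For $12r\le j<13r$ and $i\le r$, the $i$th exchange at $j$ since the latest leaf exchange uses $L^{(14r+i)}$.

Put $\bar x(v)=\lfloor x(v)/\delta\rfloor$ and $e(X)=-\bar x(X)-|X|(n-|X|)$. The next lemma is the max-flow min-cut argument for the complete graph.

**Lemma 5.1** *Suppose that every exchange so far has been an exchange at some $k$. In a blocked state, $W$ is the unique minimal maximizer of $e$. In particular,*

$$\bar x(u)\le2|W|-n-1,\qquad\bar x(v)\ge2|W|-n+1\qquad(u\in W,\ v\notin W).\tag{3}$$

*Proof.* All values of $\varphi$ and $x$ are multiples of $\delta$, except at markers with $0<x(w)<\delta$. Such a marker is never in $S\cup T$ during the phase, so $\partial\varphi(w)=0$. Hence the integer vector $\bar z=\bar x+\partial\varphi/\delta$ is negative exactly on $S$ and positive exactly on $T$.

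Every $X$ satisfies $e(X)\le-\bar z(X)\le-\bar z(S)$. Equality holds throughout exactly when $S\subseteq X$, $X\cap T=\emptyset$, and all pairs leaving $X$ carry flow $\delta$. The set $W$ has these properties, and any set having them contains $W$. Comparing $W$ with $W\setminus\{u\}$ and $W\cup\{v\}$ gives (3). ■

Let $J=\{12r,\dots,15r\}$.

**Lemma 5.2** *The specified execution is valid, and each of its exchanges is an exchange at some $k$. In every phase, a leaf exchange occurs at each $a\in\{1,\dots,r\}$. Between a leaf exchange at $a$ and the next leaf exchange, or the end of the phase, exactly $a$ exchanges occur at each $j\in J$. During these exchanges, the elements of label zero are exactly those of $P_a$.*

*Proof.* Define

$$e_k=\max\{e(X)\mid X\cap P_m=P_k\}=-x(P_k)/\delta-G(k).$$

Here $G(k)$ is the minimum of $\bar x(Y)+(k+|Y|)(n-k-|Y|)$ over sets $Y$ of markers. It is constant during a phase, and

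$$k(m-k)\le G(k)\le k(n-k).$$

For $k\le r$, the unique minimizer is $Y=\emptyset$, so $G(k)=k(n-k)$.

We use induction on the steps. We show at the same time that each phase starts with

$$x(P_k)=-ck(n-k)\delta\quad(k\le r),\qquad x(v_r)\le x(v_{r+1}),\qquad e_j>e_r\quad(j\in J),\tag{4}$$

where $c=4$ in the first phase and $c=2$ afterwards. In the first phase, the last condition follows from $e_j\ge3j(n-j)>3r(n-r)=e_r$.

*The shape of $W$.* The values of $x$ are nondecreasing along $v_1,\dots,v_r$ and along $v_{r+1},\dots,v_m$. This holds initially, and the gap of $2\delta$ in (3) shows that exchanges preserve it. By (3), a blocked set $W$ meets each sequence in an initial segment. We claim that $W$ contains all leaves if it contains the hub.

Before the first leaf exchange of the phase, the values of the leaves are unchanged and that of the hub has not decreased. The claim then follows from (3) and (4). Since $e_0<\dots<e_r$ during this period, the first leaf exchange has $W=P_r$. At that moment $S\subseteq P_r$, $T\cap P_r=\emptyset$, and every pair leaving $P_r$ carries $\delta$.

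From then on, exchanges lower the flow out of $P_r$ only on pairs entering the hub, and only from $\delta$ to zero. An augmenting path can therefore leave $P_r$ only through the hub. It is simple and ends outside $P_r$, so it never returns. Hence $\varphi(v_i,v_{r+1})\ge0$ persists for all leaves, and the hub has an arc to every leaf in $G_\varphi$. This proves the claim.

By Lemma 5.1, every blocked state thus has $W\cap P_m=P_k$, where $k$ is the least maximizer of $e_k$. We have $k\ne m$, because $e_m\le0=e_0$. If $k\le r$, then $W=P_k$.

*The sequence of exchanges.* An exchange at $k>r$ lowers $e_k$ by one and changes no other $e_i$. For $1\le i\le r$, put $\beta_i=e_i-e_{i-1}$. At the start of the phase, these numbers are

$$\beta_i^0=(c-1)(n+1-2i),$$

which are positive and strictly decreasing. A leaf exchange at $a$ lowers $\beta_1,\dots,\beta_a$ by one. It preserves the other $\beta_i$ and all $e_k$ with $k>r$. Since $a$ is the least maximizer, it is the number of positive $\beta_i$. After $s$ leaf exchanges, we therefore have $\beta_i=\max\{\beta_i^0-s,0\}$. In particular, the indices of the leaf exchanges are nonincreasing, and $e_r=\max_{i\le r}e_i$.

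An exchange at $j\in J$ requires $e_j>e_r$, so $e_j\ge e_r$ persists. When a leaf exchange is due, $e_r$ is the overall maximum, and hence $e_j=e_r$. The same is true when $W=\emptyset$. A leaf exchange at $a$ lowers $e_r$ by $a$. Exactly $a$ exchanges at $j$ must occur before either situation next arises.

*The weights.* Write $x=b+C\sum_kt_k\sigma_k$. The value $x(P_k)$ never decreases. Each exchange at $k$ raises it by at least $\delta$, and leaves it nonpositive because $e_k\ge0$ afterwards. Thus $Ct_k\le n^2\Delta$ and $\sum_kt_k<1/2$.

Each $L^{(k)}$ is produced from $L_0$; for $k\in J$ this happens in the first phase. Its base is therefore $b+C\sigma_k$. Reduce may give it weight $t_k$ and give the remainder to $L_0$, as specified. The weight of $L_0$ always exceeds $1/2$.

For $j'\in J$, the first phase has at least $3j'(n-j')>n$ exchanges at $j'$. Afterwards $t_{j'}>n\Delta/C$. Each exchange enlarges $W$, so fewer than $n$ exchanges occur between calls of Reduce. The prescribed ordering therefore always has weight greater than $\delta/C$.

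*The active intervals.* While $W\ne\emptyset$, every blocked state has $v_1\in W$ and $v_m\notin W$. Thus $L_0$ is active whenever $\ell=1$, and no label exceeds one. At an exchange, the set of label zero is the intersection of the blocked sets $W$ seen so far in the phase. It contains $P_r$ before the first leaf exchange. From then on it equals $P_a$, where $a$ is the index of the current or latest leaf exchange.

The active interval of $L_0$ accordingly runs from $v_m$ to $v_a$, with $a=r$ before the first leaf exchange. The exchange reverses the ends of exactly those tree arcs that leave $P_k$. It is therefore an exchange at $k$.

For $14r<j'\le15r$, the first exchange at $j'$ precedes all leaf exchanges, by (4). At that time every marker has $\bar x\le1$ and lies in $W$, by (3). Hence

$$L^{(j')}=(v_{j'},\dots,v_{r+1},\ w_1,\dots,w_r,\ v_1,\dots,v_r,\ v_m,\dots,v_{j'+1}).\tag{5}$$

When this ordering is prescribed, we have $W\cap P_m=P_j$ with $r<j<j'$. It is then active, with interval from $v_{j'}$ to $v_a$, and it too gives an exchange at $j$.

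*The end of the phase.* Exchanges continue until $W=\emptyset$. Then all $\beta_i$ vanish, and $e_j=e_r=0$ for $j\in J$. Since the $\beta_i^0$ are distinct and positive, every leaf index has occurred.

It remains to verify (4) for the next phase. The equalities $e_k=0$ for $k\le r$ give the first condition with $c=2$. The inequality $e_{r+1}\le0$ gives $x(v_{r+1})\ge-(n-2r-1)\delta>x(v_r)$. Finally, after $\delta$ is halved, each $j\in J$ has

$$e_j\ge2j(m-j)-j(n-j)=j(18r-j)\ge45r^2>19r^2=e_r.\qquad■$$

**Theorem 5.3** *Let $n$ be a multiple of $20$ and $n^5\le M\le2^n$. There is an integer-valued submodular function with $|f|\le M$ on which some execution of the scaling algorithm evaluates $\Omega(n^4\log M)$ distinct sets.*

*Proof.* Consider a phase after the first, and choose integers

$$1\le a\le r,\qquad12r\le j<13r,\qquad13r<k\le14r,\qquad14r<j'\le14r+a.$$

By Lemma 5.2, some exchange at $j$ uses $L^{(j')}$ with an active interval ending at $v_a$. By (5), one of its new prefixes is

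$$P_a\cup\{v_{r+1},\dots,v_j\}\cup\{v_k,\dots,v_{j'}\}\cup Y,\tag{6}$$

where $Y$ is the set of markers in $W$. This set omits $v_{13r}$ and determines $(a,j,k,j')$. The phase therefore evaluates at least $r^4/2$ distinct sets of this form.

At these exchanges, $2|W|-n\ge n/5$. By (3), the set $Y$ contains every marker of value at most $n\delta/5$, and no marker of value at least $n\delta$. For each $i$ with $1\le i\le p$, some phase after the first has $2^{i-1}<n\delta\le2^i$. In that phase, $Y$ contains $w_1,\dots,w_{i-4}$ but not $w_i$. The phases for $i=1,5,9,\dots$ thus give disjoint families of sets (6). In total there are at least $pr^4/8$ distinct sets.

We have $|f|\le3n^42^p$. Taking $p=\min\{r,\lfloor\log_2(M/(3n^4))\rfloor\}$ gives $|f|\le M$ and $p=\Omega(\log M)$. ■

## 6 Discussions

Lemma 4.3 also applies to the weakly polynomial algorithm of Iwata and Orlin [6]. There each stored ordering $L$ has its own labeling $d_L$, initially zero, and $d_{\min}$ is the pointwise minimum of these labelings. A step proceeds as follows.

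1. Choose a threshold $\mu$ with $0<\mu<\max_vx(v)$ that equals no entry of $x$.
2. Among the elements with $x(u)>\mu$, choose one minimizing $\ell=d_{\min}(u)$. Choose $L$ with $d_L(u)=\ell$.
3. Among the elements of label $\ell$ in $L$, move those above $\mu$ behind the others, keeping both internal orders. Increase the labels of the moved elements by one in the new ordering.
4. Shift weight from $L$ to the new ordering, stopping no later than when an entry of $x$ reaches $\mu$.

Elements are discarded only when the values of $d_{\min}$ leave a gap. The algorithm stops when all remaining entries of $x$ are below $1/n$. We allow any choice of thresholds and any use of Reduce, and again assume that $L_0$ is fixed in advance.

**Theorem 6.1** *For all sufficiently large $n$ and all $M\ge n^3$, there is an integer-valued submodular function with $|f|\le M$ on which every such execution makes $\Omega(n^4\log M)$ evaluations.*

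*Proof.* Take a single rail $v_1,\dots,v_n$ of $g_1$, with $m=n$, $K=\lfloor M/n^3\rfloor$ and $L_0=(v_n,\dots,v_1)$. Then $|f|\le n^3K$.

We claim that $x$ stays nondecreasing, and that each stored ordering begins with some $(v_k,\dots,v_1)$, these being its elements of label zero. Under this hypothesis, (2) shows that $L_0$ is stored. Hence $d_{\min}=0$ and nothing is discarded.

If $x(v_j)<\mu<x(v_{j+1})$, the chosen ordering has $k>j$. The step is the cut at $j$ and evaluates at least $j$ prefixes. It is a transfer across $j$, since neither value passes $\mu$. This proves the claim.

The maximum of the $D_j$ falls from $(n-1)K$ to less than one. Lemma 4.3 gives $\Omega(n^3\log M)$ central transfers, each costing at least $n/4$ evaluations. ■

Three questions remain open.

- Theorem 5.3 uses a particular choice of active orderings. A careful choice, combined with a table of function values, might reduce the number of oracle calls. By Theorem 4.2, it cannot reduce the number of exchanges below $\Omega(n^3\log M)$.
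- Theorem 4.4 leaves room for a selection rule that saves the factor $\log n$ in the strongly polynomial version.
- We have not determined the worst case of the fully combinatorial implementation in [4], whose stated bound is $O(n^8\gamma\log^2n)$.
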